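# The Cost of Not Missing a Source: Tight Bounds for Approximate Source Seeking with Pointwise Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximate source seeking problem of Rolf et al. A robot measures $n$ Poisson emitters one at a time. With probability $1-\delta$, it must return a set that contains the $k$ strongest and no emitter more than $\epsilon$ weaker than the $k$-th. The guarantee for their algorithm, AdaSearch, is a gap-dependent sum multiplied by $\log(n/\delta)$. We determine how far this can be improved when $k$ is fixed and $\delta\le0.1$.

For every environment whose $k$-th rate lies between $\epsilon$ and a quarter of a known rate cap, we find the optimal expected sensing time up to constants depending only on $k$. Time is averaged over placements of the emitters. The matching algorithm takes one tuning parameter, and loses at most a doubly logarithmic factor without it. The factor $\log(n/\delta)$ is necessary in the worst case. For uniformly distributed rates, fixed $\epsilon$ and large $n$, the correct factor is $\sqrt{\log(n/\delta)\log(1/\delta)}$. In that case we also find the leading constant when $1\ll\log(1/\delta)\ll\log n$.

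## 1 Introduction

A robot surveying a contaminated area may meet many hotspots of almost equal strength. Ranking them exactly can take arbitrarily long, but overlooking the strongest is unacceptable. Rolf et al. [1, Sec. 5.2] therefore ask for a *$(k,\epsilon)$-correct* set: one that contains the $k$ strongest emitters, and whose members all have rate at least $\mu^*-\epsilon$. Here $\mu^*$ is the $k$-th largest rate.

For fixed $k$, and up to doubly logarithmic factors, their bound on the sensing time is $\mathcal H_\epsilon\log(n/\delta)$, where
$$\mathcal H_\epsilon=\sum_{x\text{ outside the top }k}\frac{\mu^*}{\max\{\mu^*-\mu(x),\epsilon\}^2}.$$
Their lower bound concerns exact identification with $k=1$, and has no $\log n$ factor.

For other identification goals, this factor is an artifact of a union bound. Here the two requirements have different prices. Discarding a site needs evidence of order $\log(1/\delta)$, because only $k$ sites must be protected. Returning a site can need evidence of order $\log n$, because many weak sites could imitate it. A site slightly below the top may be either discarded or returned, so an optimal robot pays the smaller price. The two prices balance at a gap that we call the *resolution*. It can be much finer than the tolerance.

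Our main contributions, for pointwise sensing and fixed $k$, are:

- An instance-wise lower bound in terms of the resolution, and an algorithm, ScanSearch, that matches it on a fixed path when given one number (Theorem 3).
- Environments in which the optimal time at fixed $\delta$ is of order $\mathcal H_\epsilon(\log n)^{p}$, for every $p\in(0,1)$, and environments in which the full logarithm is necessary (Corollary 4).
- The leading constant for uniformly distributed rates when $1\ll\log(1/\delta)\ll\log n$ (Theorem 5). For small tolerances the optimal time is about $(4n/\epsilon)\sqrt{\log n\,\log(1/\delta)}$.

Section 2 reviews related work. Section 3 states the problem and the algorithm. Section 4 gives the bounds, Section 5 discusses their scope, and Section 6 concludes. The appendices contain the full proofs for Section 4.

## 2 Related Work

### 2.1 Approximate identification methods

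Retaining the best population and excluding inferior ones are classical goals in subset selection [2, 3]. A single $\epsilon$-good arm can be found with no $\log n$ factor [4]. The algorithms of Mason et al. [5] for finding all good arms, run with slack, return $(1,\epsilon)$-correct sets. Their guarantees carry $\log(n/\delta)$. Degenne and Koolen [6] treat problems with several correct answers as $\delta\to0$ on a fixed instance, a limit in which the effect studied here disappears.

### 2.2 Exact identification methods

Logarithmic factors in $n$ are known to be necessary for exact top-$k$ identification [7, 8]. Our Lemma 7 is a relative of the swapping argument in [7]. For Gaussian best-arm identification, the gap-entropy conjecture of Chen and Li was advanced in [9] and recently proved in [10, 11]. Our formula has the same entropy form. The new ingredient is the scale at which the gaps must be clipped.

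We borrow three devices. The budgeted allocation of confidence comes from [9, 10]. The comparison of sampling-time windows under one reference instance comes from [10]. Our scan is a variant of procedures for finding a biased coin [12, 13].

## 3 ScanSearch Planning Strategy

### 3.1 Problem statement

Each of $n>k$ sites $x$ emits an independent Poisson process of rate $\mu(x)$. We choose the unit of time so that all rates are known to lie in $[0,1]$. The set $S^*$ of the $k$ strongest sites is unique, and the other sites are *background*. A site is *unacceptable* if $\mu(x)<\mu^*-\epsilon$.

An algorithm repeatedly chooses a site and a duration and observes the emissions. It eventually returns a set $\widehat S$. Let $T_x$ be the time spent measuring $x$, and let $T=\sum_xT_x$. A robot on a fixed path also pays travel time $n\tau_0$ per lap, and its *runtime* is $T$ plus travel.

An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and $\widehat S$ is $(k,\epsilon)$-correct with probability at least $1-\delta$. Our benchmark is
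$$T^*(\mu)=\inf_{\delta\text{-correct algorithms}}\ \frac1{n!}\sum_{\text{permutations }\pi}\mathbb E_{\mu\circ\pi}[T].$$
A lower bound on $T^*$ thus applies even to algorithms that are designed for the given list of rates and travel for free.

Throughout, $0<\epsilon\le1$, $0<\delta\le0.1$, $\ell=\log(1/\delta)$ and $L=\log(n/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $k$, unless stated otherwise. We work with root rates:
$$\theta(x)=\sqrt{\mu(x)},\qquad\theta^*=\sqrt{\mu^*},\qquad\Delta(x)=\theta^*-\theta(x).$$

Let $\mathrm{KL}(a,b)=a\log(a/b)-a+b$. If $N\sim\mathrm{Poisson}(tb)$ and $a\ge b$, the Chernoff bound gives
$$\Pr[N/t\ge a]\le e^{-t\,\mathrm{KL}(a,b)}\le e^{-t(\sqrt a-\sqrt b)^2}.\tag{1}$$
The same bounds hold for $\Pr[N/t\le a]$ when $0\le a\le b$.

### 3.2 Scans

A scan tests a set $S$ of $m$ sites in one lap, without a union bound over $S$. It takes an interval $[s,s']$ and an error level $\alpha\le 0.1$.

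A *toss* measures a site for time $t=4(s'-s)^{-2}\log(8k/\alpha)$. In an *upward* scan, the toss is heads if $\sqrt{N/t}$ is above the midpoint of the interval, and we set $q=k$. In a *downward* scan, it is heads if $\sqrt{N/t}$ is below the midpoint, and $q=1$.

The robot tosses at each site until tails outnumber heads there, or until it has made $3m$ tosses there. It reports *found* as soon as the total number of tosses reaches $3mq$. If the lap ends first, it reports *none*.

**Lemma 1.** *An upward scan satisfies each of the following with probability at least $1-\alpha$.*

*(a) If at least $q$ sites have $\theta\ge s'$, it reports found.*

*(b) If fewer than $q$ sites have $\theta>s$, it reports none.*

*The same holds for a downward scan, with $\theta\le s$ in (a) and $\theta<s'$ in (b).*

*Proof.* By (1), a toss at a site outside $(s,s')$ lands on the wrong side with probability at most $p=\alpha/(8k)$.

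In (a), fix $q$ such sites. By the gambler's ruin formula, each uses all $3m$ tosses except with probability $p/(1-p)$.

In (b), the exceptional sites use at most $3m(q-1)$ tosses. Reporting found therefore requires $3m$ tosses at the other sites. Among the first $3m$ of these, tails exceed heads by at most $m$, so at least $m$ are heads. This has probability at most $2^{3m}p^m\le\alpha$. ∎

### 3.3 The ScanSearch algorithm

ScanSearch takes an initial budget $B_0>0$. For $i=1,2,\dots$, it runs $\mathrm{Attempt}(2^iB_0,\delta/i^2)$ on fresh measurements, until an attempt returns a set. Put $R=\lceil\log_2(200\sqrt{L/\ell}/\epsilon)\rceil$ and $\gamma_r=2^{-r}$.

**Algorithm 1: $\mathrm{Attempt}(B,\alpha)$.** Let $S_0$ contain all sites, and let $b_0=0$. For $r=0,\dots,R$:

1. If $|S_r|\le k$, return $S_r$.
2. Set $w_r=4^r|S_r|$ and $\alpha_r=\alpha w_r/(8(w_r+B))$. If $\sum_{i\le r}w_i\log(1/\alpha_i)>B$, give up. The scans below run on $S_r$ at error level $\alpha_r$.
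3. Set $f=(b_r+\gamma_r)^2-\epsilon$. If $f\le0$, or if a downward scan on $[\sqrt f,\sqrt f+2\gamma_r]$ reports none, return $S_r$.
4. Measure each site of $S_r$ for time $t=4^r\log(k/\alpha_r)$. Let $S_{r+1}$ consist of those with $\sqrt{N/t}\ge b_r-\gamma_r$.
5. Run upward scans on $[b_r+\frac{\gamma_r}4,b_r+\frac{\gamma_r}2]$ and $[b_r+\frac{\gamma_r}2,b_r+\frac{3\gamma_r}4]$. If the first reports none, set $b_{r+1}=b_r$. Otherwise set $b_{r+1}=b_r+\frac{\gamma_r}4$ if the second reports none, and $b_{r+1}=b_r+\frac{\gamma_r}2$ if it reports found.

After round $R$, give up.

By step 2, an attempt has sensing time $\lesssim B$. It uses at most $4(R+1)$ laps.

### 3.4 Correctness

**Lemma 2.** *Each attempt has an event $\mathcal E$ of probability at least $1-\alpha/2$ on which:*

- *every scan obeys Lemma 1;*
- *$S^*\subseteq S_r$ and $\theta^*\in[b_r,b_r+\gamma_r]$ in every round reached;*
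- *any returned set is $(k,\epsilon)$-correct.*

*Proof.* Suppose the second property holds at the start of round $r$. Each of the three scans violates Lemma 1 with conditional probability at most $\alpha_r$. By (1), step 4 loses a site of $S^*$ with probability at most $\alpha_r$. If none of these failures occurs, the property holds in round $r+1$.

The rounds that pass step 2 satisfy $\sum w_r\le B$, so $\sum4\alpha_r\le\alpha/2$ on every sample path. Let $\mathcal E$ be the event that no failure occurs.

On $\mathcal E$, step 1 can return only $S^*$. Step 3 can return only a superset of $S^*$ whose rates are all at least $f\ge\mu^*-\epsilon$. ∎

## 4 Theoretical Runtime and Sampling Analysis

In root rates, the tolerance is $\rho=\sqrt{\mu^*+\epsilon}-\theta^*$. Write $K(y)=\mathrm{KL}(\mu^*,\mu(y))$. For $u>0$ define
$$D(u)=\{y:\mu(y)<(\theta^*+u)^2-\epsilon\},\qquad Z(u)=\sum_{y\in D(u)}\delta^{K(y)/u^2}.$$
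The sites in $D(u)$ would be unacceptable if $\theta^*$ were larger by $u$. Informally, $Z(u)$ counts those that still resemble a top site after time $\ell/u^2$. The function $Z$ is nondecreasing.

**Definition 1.** The *resolution* is $\eta=\sup\{u>0:Z(u)<1\}$.

Lemma 6 shows that $\frac\rho2\sqrt{\ell/L}\le\eta\le\rho$. Give each background site the clipped gap $g(x)=\max\{\Delta(x),\eta\}$. Say that it has *level* $r$ if $2^{-r-1}<g(x)\le2^{-r}$. Set
$$H_r=\sum_{x\text{ of level }r}g(x)^{-2},\qquad H=\sum_rH_r,\qquad\mathcal C=\sum_{r:H_r>0}H_r\log\frac{H}{\delta H_r}.$$
For comparison, $\mathcal H_\epsilon\asymp\sum_{x\notin S^*}\max\{\Delta(x),\rho\}^{-2}$ when $\epsilon\le\mu^*$.

**Theorem 3 (Optimal sensing time).**

*(i) If $\epsilon\le\mu^*\le1/4$, then $T^*(\mu)\gtrsim\mathcal C$.*

*(ii) For every $B_0>0$, ScanSearch is $\delta$-correct. On every instance,*
$$\mathbb E[T]\lesssim B_0+\mathcal C+H\log\log(e+\mathcal C/B_0),\qquad\mathbb E[\text{laps}]\lesssim R\log(e+\mathcal C/B_0).$$

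*Taking $B_0=\mathcal C$ gives $T^*(\mu)\asymp\mathcal C$ whenever $\epsilon\le\mu^*\le1/4$.*

Since $n\lesssim\mathcal C$, the untuned choice $B_0=n$ loses only the doubly logarithmic term.

Appendices B and C prove the theorem. The lower bound rests on a dilemma for any briefly measured site $x$. If the algorithm discards $x$, it fails when $x$ is made slightly stronger than the top. If it returns $x$, it is likely also to return a site of $D(u)$, for $u$ just above $\eta$. It then fails when $\theta^*$ is raised by $u$. In both cases it must collect enough evidence to rule out a small increase at the top.

### 4.1 Sample complexity for heterogeneous sources

**Corollary 4 (All powers of the logarithm occur).**

*(a) Let $3\epsilon\le\mu^*\le1/4$. Suppose that at least $n/2$ background sites have $\Delta\le\rho/\sqrt{\log n}$, and that at least $\sqrt n$ sites have rates in $[\mu^*-2\epsilon,\mu^*-\epsilon]$. Then $T^*\gtrsim\mathcal H_\epsilon\log(n/\delta)$.*

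*(b) Fix $k$, $\beta\in(0,2)$ and $0<4\epsilon\le\bar\mu\le1/4$. Draw the rates independently, with $\Pr[\mu(x)\ge(1-v)\bar\mu]=v^\beta$ for $v\in[0,1]$. With probability tending to one as $n\to\infty$, simultaneously for all $\delta\le0.1$,*
$$T^*\asymp\mathcal H_\epsilon\,\big(\log(n/\delta)\big)^{1-\beta/2}\big(\log(1/\delta)\big)^{\beta/2}.$$
*The constants depend only on $k$ and $\beta$.*

Part (a) shows that the logarithm in [1] cannot be removed, even for $k=1$. It includes environments whose weak sites all have rate exactly $\mu^*-\epsilon$, where returning every site would be correct.

The case $\beta=1$ of (b) is the uniform background used in [1], with no source standing above it. Here we can identify the constant.

**Theorem 5 (Square-root law).** *Fix $k$ and $0<4\epsilon\le\bar\mu\le1/4$. Draw the rates independently from $\mathrm{Unif}[0,\bar\mu]$. Let $n\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(\log n)$. Then $T^*/V\to1$ in probability, where*
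$$V=n\sqrt{\frac{8\,\log n\,\log(1/\delta)}{\bar\mu\,\mathrm{KL}(\bar\mu,\bar\mu-\epsilon)}}.$$
*The upper bound is attained by a $\delta$-correct algorithm that knows $\bar\mu$ but not the realized rates. For fixed $\tau_0$, its expected travel time is $o(V)$ with probability tending to one.*

Both results are proved in Appendix D.

## 5 Generalizations and Extensions

**Many sources.** The constants in Theorem 3 depend on $k$. We make no claim of tightness when $k$ grows with $n$.

**Unknown budget.** For exact Gaussian best-arm identification, the cost of not knowing the instance can be confined to one additive two-arm term [10, 11]. We do not know whether the doubly logarithmic term in Theorem 3(ii) can be reduced in the same way.

**Physical sensing.** As in the runtime analysis of [1], each measurement here involves one emitter. Inverse-square sensing is not covered.

## 6 Conclusion

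For fixed $k$, and in the parameter range of Theorem 3, the cost of $(k,\epsilon)$-correct search is obtained by clipping the gaps at the resolution. The logarithm in the AdaSearch guarantee is necessary when many sites are nearly tied at the top and many others lie at or just beyond the tolerance. For uniform backgrounds at fixed confidence, it can be replaced by its square root, and by nothing smaller.

# Appendix

## A Preliminaries

We use the elementary bounds $(\sqrt a-\sqrt b)^2\le\mathrm{KL}(a,b)\le(a-b)^2/b$. For $a\le b$ we also have
$$\frac{(b-a)^2}{2b}\le\mathrm{KL}(a,b)\le4(\sqrt b-\sqrt a)^2.\tag{2}$$
In particular $K(y)\ge\Delta(y)^2$.

The identity $\epsilon=\rho(2\theta^*+\rho)$ gives $\rho\ge\epsilon/3$. When $\epsilon\le\mu^*$, it also gives $2\rho\le\theta^*$ and $4\rho^2\le\epsilon^2/\mu^*\le6\rho^2$.

**Lemma 6.** *If $u\le\rho$ and $y\in D(u)$, then $\Delta(y)>\rho-u$. Moreover, $\frac\rho2\sqrt{\ell/L}\le\eta\le\rho$.*

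*Proof.* For such $y$,
$$2\theta^*\Delta(y)\ge\mu^*-\mu(y)>(\theta^*+\rho)^2-(\theta^*+u)^2\ge2\theta^*(\rho-u).$$
At $u=\frac\rho2\sqrt{\ell/L}$, every $y\in D(u)$ therefore has $K(y)\ge\rho^2/4$. Hence $Z(u)\le ne^{-L}<1$. For $u>\rho$, a site of rate $\mu^*$ belongs to $D(u)$ and contributes $1$ to $Z(u)$. ∎

## B Analyzing ScanSearch: Proof of Theorem 3(ii)

Fix an attempt with $\alpha\le\delta$. We show that it gives up with probability at most $1/4$ once
$$B\ge C_1\big(\mathcal C+H\log(\delta/\alpha)\big),\tag{3}$$
for a large enough $C_1=C_1(k)$.

**Survival of one site.** Suppose that no failure has occurred before round $r$, and that $y\in S_r$ has $\Delta(y)\ge4\gamma_r$. The threshold in step 4 is at least $\theta^*-2\gamma_r\ge(\theta^*+\theta(y))/2$. Its square therefore exceeds $\mu(y)$ by at least $(\mu^*-\mu(y))/4$.

For $b>0$, the ratio $\mathrm{KL}(b+v,b)/v^2=\int_0^1\frac{1-z}{b+zv}\,dz$ decreases in $v$. So (1) gives
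$$\Pr[y\in S_{r+1}\mid\text{past}]\le\delta^{K(y)/(16\gamma_r^2)}.\tag{4}$$
If $\mu(y)=0$, both sides vanish.

**The stopping test.** Let $r_0$ be the first $r$ with $\gamma_r\le\eta/16$. Lemma 6 gives $r_0+1\le R$. It also shows that each $y\in D(\eta/2)$ has $\Delta(y)>\eta/2$.

By (4), the probability that $\mathcal E$ holds and some such $y$ survives round $r_0$ is at most
$$\sum_{y\in D(\eta/2)}\delta^{16K(y)/\eta^2}\le\delta^3Z(\eta/2)\le\delta^3.$$
Suppose that $\mathcal E$ holds, that none survives, and that step 3 is reached in round $r=r_0+1$ with $f>0$. The function $v\mapsto\sqrt{v^2-\epsilon}$ has derivative at least $1$, and $b_r\le\theta^*$. Every remaining site thus has
$$\theta\ge\sqrt{(\theta^*+\eta/2)^2-\epsilon}\ge\sqrt f+\eta/2-\gamma_r\ge\sqrt f+2\gamma_r.$$
So step 3 returns. It remains to show that the budget lasts until this round.

**The budget.** Set $w_r=0$ if step 2 of round $r$ is not reached. On $\mathcal E$ we have $w_r\le(k+1)4^r|S_r\setminus S^*|$. For a site $x$ of level $s$ and $r\le r_0+1$, we claim that
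$$4^r\Pr[x\in S_r,\mathcal E]\lesssim g(x)^{-2}4^{-|r-s|}.$$
This is immediate for $r\le s+7$. Otherwise $g(x)>128\gamma_r>\eta$, so $g(x)=\Delta(x)$. Then (4), applied in round $r-1$, bounds the probability by $\exp(-4^rg(x)^2/64)\lesssim(2^rg(x))^{-4}$, which proves the claim. Hence
$$\mathbb E[w_r1_{\mathcal E}]\lesssim\sum_sH_s4^{-|r-s|}.$$

Round $r$ is charged $\psi(w_r)$ in step 2, where
$$\psi(w)=w\log(8/\alpha)+w\log(1+B/w).$$
This function is increasing and concave with $\psi(0)=0$, so it is subadditive. For $c\le1$ it satisfies $\psi(cw)\le c(1+\log\frac1c)\psi(w)\le2\sqrt c\,\psi(w)$. Jensen's inequality now gives
$$\mathbb E\Big[1_{\mathcal E}\sum_{r\le r_0+1}\psi(w_r)\Big]\lesssim\sum_s\psi(H_s)\le\mathcal C+H\log\frac{8\delta}\alpha+H\log\Big(1+\frac BH\Big).$$
Here we used $1+B/H_s\le(1+B/H)H/H_s$.

The last term is at most $\sqrt{HB}$, and $H\le\mathcal C$. Under (3), the expectation is therefore at most $B/10$. By Markov's inequality, the attempt gives up with probability at most $\alpha/2+\delta^3+0.1\le1/4$.

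**Combining attempts.** Let $i_0$ be the least index from which all attempts satisfy (3). Either $i_0=1$, or $2^{i_0-1}B_0<C_1(\mathcal C+2H\log i_0)$. Since $H\le\mathcal C$, this gives $i_0\lesssim\log(e+\mathcal C/B_0)$.

Attempt $i_0+i$ is reached with probability at most $4^{-i}$. So the algorithm stops almost surely, makes $O(i_0)$ attempts in expectation, and has $\mathbb E[T]\lesssim2^{i_0}B_0$. This proves both bounds. By Lemma 2, its error probability is at most $\sum_i\delta/(2i^2)\le\delta$. ∎

## C Lower Bounds: Proof of Theorem 3(i)

Fix a $\delta$-correct algorithm. We make it *symmetric* by presenting the sites to it under uniformly random labels. Then $\mathbb E[T]$ is the average in the definition of $T^*$, and we may assume it is finite. We view each site as carrying one Poisson stream, of which the algorithm reads the first $T_x$ time units.

We use the change-of-measure inequality [14, Lemma 1], whose chain-rule proof is unchanged for variable durations. For instances $\mu,\nu$ and any event $E$ determined by the run, it gives
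$$\sum_x\mathbb E_\mu[T_x]\,\mathrm{KL}(\mu(x),\nu(x))\ge\Pr\nolimits_\mu[E]\log\frac1{\Pr_\nu[E]}-\log2.\tag{5}$$

### C.1 Returning a briefly measured site

**Lemma 7 (Camouflage).** *Let $t>0$, let $Y$ be a set of sites, and let $x\notin Y$. Write $P_z$ for the law $\mathrm{Poisson}(t\mu(z))$. Let $G$ be a set of integers with $p=P_x(G)>0$. Suppose that $P_y(N)\ge q_yP_x(N)$ for all $N\in G$ and $y\in Y$, where $q_y\ge0$. Then every symmetric algorithm satisfies*
$$\Pr[x\in\widehat S,\ T_x\le t,\ \widehat S\cap Y=\emptyset]\le1-p+\frac1{\sum_{y\in Y}q_y}.$$

*Proof.* Call the first $t$ time units of a stream its *prefix*, and the rest its *suffix*. Let $Q$ be the law of the prefix of $x$, conditioned on its count lying in $G$. Given the count, the arrival times do not depend on the rate. Hence the prefix law of $x$ dominates $pQ$, and that of $y$ dominates $pq_yQ$.

We may therefore generate the streams as follows. Independently mark $x$ with probability $p$ and each $y\in Y$ with probability $pq_y$. Marked sites receive independent prefixes from $Q$. Unmarked sites receive prefixes from their residual laws.

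Suppose that $x$ and exactly $M$ sites of $Y$ are marked. Condition on:

- the algorithm's own randomness and the set of marked sites;
- the labels and streams of the unmarked sites;
- the prefix at each remaining label;
- the suffix of each marked site.

The assignment of the marked sites to the remaining labels is still uniform over $(M+1)!$ bijections.

For each bijection under which the event occurs, list the marked sites of $Y$. Put first those read beyond time $t$, in the order in which this first happens. Put the others after them, in label order.

This list determines the bijection. Replay the run, and whenever it first goes beyond $t$ at a marked label, assign to that label the next site in the list. At the end, the label of $x$ is the only marked label returned. The remaining sites fill the remaining labels in order.

So at most $M!$ bijections produce the event, and its conditional probability is at most $1/(M+1)$. Finally,
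$$\mathbb E\frac1{M+1}=\int_0^1\prod_y(1-pq_yz)\,dz\le\frac1{p\sum_yq_y}.$$
Multiply by the probability $p$ that $x$ is marked, and add $1-p$. ∎

### C.2 Raising the top

We distinguish two cases.

- *Case I:* $\rho\ge20k\eta$. Choose $u\in(\eta,2\eta]$.
- *Case II:* $\rho<20k\eta$. Choose $u\in(\rho,2\rho]$.

Choose $u$ so that no site has rate exactly $\mu'=(\theta^*+u)^2$. In both cases $u\le40k\eta$ and $\mu'\le4\mu^*\le1$. Put $\lambda=4(41k)^2$. By (2), every background site $z$ satisfies
$$\mathrm{KL}(\mu(z),v)\le\lambda g(z)^2\qquad\text{for }\mu(z)\le v\le\mu'.\tag{6}$$

Fix $x^*\in S^*$ of rate $\mu^*$. Let $j\in[1,k]$ be the number of sites of $S^*$ with rate below $\mu'$. Let $U$ be a set of at most $2k$ sites, all of rate below $\mu'$, with $x^*\notin U$. For a background site $x\in U$, define
$$W(x,U)=\{x\notin\widehat S\}\cup\{\widehat S\cap(D(u)\setminus U)\ne\emptyset\}.$$

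Suppose we raise $j$ sites of $U$, including $x$, to $\mu'$, keep the rest of $U$ below $\mu'$, and leave all other rates unchanged. Then exactly $k$ sites have rate at least $\mu'$, and the new $k$-th rate is $\mu'$. The site $x$ must be returned, and every site of $D(u)\setminus U$ is unacceptable. **So $W(x,U)$ is an error in any such instance.**

**Lemma 8.** *Let $c_0=1/12800$. If $\mathbb E[T_x]\le c_0\ell/\eta^2$, then $\Pr_\mu[W(x,U)]\ge0.79$.*

*Proof.* Put $Y=D(u)\setminus U$. In Case II we have $x^*\in Y$, so the complement of $W(x,U)$ is an error under $\mu$. It is also an error if $x$ is unacceptable. We may thus assume Case I and $\mu(x)\ge\mu^*-\epsilon$.

By Lemma 6, each $y\in D(u)$ has $\Delta(y)\ge0.9\rho\ge9ku$. We claim that $\mathrm{KL}(\mu(x),\mu(y))\le8K(y)$. If $\mu(y)\le\mu(x)$, this follows from monotonicity. Otherwise,
$$\mathrm{KL}(\mu(x),\mu(y))\le\mathrm{KL}(\mu(x),\mu^*)\le\epsilon^2/\mu^*\le6\rho^2\le8K(y).$$

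Take $t=10c_0\ell/\eta^2\le\ell/(320u^2)$. For $y\in Y$ with $\mu(y)>0$, let $\Lambda_y(N)=\log(P_x(N)/P_y(N))$. Under $P_x$,
$$\mathbb E[(\Lambda_y)_+]\le\mathbb E[\Lambda_y]+\mathbb E[e^{-\Lambda_y}]\le8tK(y)+1.$$
So the set $\{N:\Lambda_y(N)>20+\ell K(y)/(2u^2)\}$ has probability at most $1/20$.

Each such set is a half-line of integers, because $\Lambda_y$ is monotone. Their union is therefore the union of at most two of them. Its complement $G$ satisfies the hypothesis of Lemma 7 with $p\ge0.9$ and $q_y=e^{-20}\delta^{K(y)/(2u^2)}$. Sites of rate zero have $q_y=0$.

Since $u>\eta$, we have $Z(u)\ge1$. Also $K(y)/(2u^2)\ge40k^2$ on $D(u)$. Hence
$$\sum_{y\in Y}q_y\ge e^{-20}\big(\delta^{-40k^2}Z(u)-2k\big)\ge100.$$
Markov's inequality gives $\Pr[T_x>t]\le0.1$. By Lemma 7, the complement of $W(x,U)$ has probability at most $0.1+0.1+0.01$. ∎

### C.3 Summing over levels

Let $J$ be the largest occupied level, so that $\eta\le2^{-J}$.

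**The finest level.** We first show that
$$\mathbb E[T]\gtrsim4^J\ell.\tag{7}$$
We may assume $\mathbb E[T]\le c_04^J\ell$. Take $x$ of level $J$. Let $U$ consist of $x$ and the $j-1$ sites of $S^*\setminus\{x^*\}$ with rate below $\mu'$, and raise all of $U$ to $\mu'$.

Each change has divergence at most $\lambda4^{-J}$. The probability of $W(x,U)$ falls from at least $0.79$ to at most $\delta$. So (5) gives $\lambda4^{-J}\mathbb E[T]\ge0.79\ell-\log2\ge\ell/3$, proving (7).

**Large levels.** Call a level *large* if it has at least $2k$ sites. In a large level $r$, let $X_r$ consist of the $j$ sites with the smallest values of $g(x)^2\mathbb E[T_x]$. Let $A_r$ be the largest of these $j$ values. At least half of the level has value at least $A_r$, so
$$\mathbb E[T]\ge\tfrac18\sum_{r\text{ large}}H_rA_r.\tag{8}$$

Call a large level *cheap* if $4^{r+1}A_r\le c_0\ell/\eta^2$. Lemma 8 then applies to every site of $X_r$. For $a>0$, let $\mathcal R_a$ be the set of cheap levels with $A_r\le a$. We claim that
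$$|\mathcal R_a|\le\delta e^{C_2a}\tag{9}$$
for some $C_2=C_2(k)$. The proof adapts the reference-instance argument of [10].

Assume $\mathcal R_a$ is nonempty, and let $s=\min\mathcal R_a$. For $r\in\mathcal R_a$, pick $x\in X_r$ and set
$$W_r=W(x,X_r\cup X_s),\qquad M_r=\max_{z\in X_r}T_z,\qquad I_r=(c_14^r,\ 40ka\,4^r],$$
where $c_1=1/(50k\lambda)$. Markov's inequality gives $\Pr[M_r>40ka4^r]\le0.1$.

For the lower end of the window, raise $X_r$ to $\mu'$, which makes $W_r$ an error. By (6) and Pinsker's inequality, the joint law of the first $c_14^r$ time units of these streams changes by at most $\sqrt{k\lambda c_1/2}=0.1$ in total variation. Thus $\Pr_\mu[W_r,\,M_r\le c_14^r]\le\delta+0.1$. With Lemma 8,
$$\Pr\nolimits_\mu[W_r,\ M_r\in I_r]\ge0.4.$$
In particular $I_r$ is nonempty, so $a>c_1/(40k)$.

Define $\nu_r$ by raising $X_r$ to $\mu'$ and, if $r>s$, raising the sites of $X_s$ to the former rates of $X_r$. By (6), the left side of (5) is at most $2k\lambda a$. Hence, under $\nu_r$, the event
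$$F_r=\{\text{the output is wrong, and the longest time spent at a site of rate }\mu'\text{ lies in }I_r\}$$
has probability at least $e^{-5k\lambda a}/6$.

Each $\nu_r$ is a permutation of $\nu_s$. By symmetry, the same bound holds under $\nu_s$. There the union of the $F_r$ has probability at most $\delta$, and each outcome lies in at most $1+\log_4(40ka/c_1)$ of them. So
$$|\mathcal R_a|\le6\delta e^{5k\lambda a}\big(1+\log_4(40ka/c_1)\big).$$
Since $a>c_1/(40k)$, this proves (9).

**The entropy bound.** Order the cheap levels by increasing $A_r$, and give the $i$-th the weight $\pi_r=1/(4i^2)$. Give every other occupied level the weight $\pi_r=2^{r-J-2}$. The weights sum to at most $1$, so Gibbs' inequality gives
$$\mathcal C\le\sum_rH_r\log\frac1{\delta\pi_r}.$$

By (9), the $i$-th cheap level has $C_2A_r\ge\log(i/\delta)$. A large level that is not cheap has $A_r>c_0\ell4^{J-r-1}$. In both cases $\log(1/(\delta\pi_r))\lesssim A_r$. By (8), the large levels contribute $\lesssim\mathbb E[T]$.

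Every other level has $H_r\le8k4^r$. Together these contribute $\lesssim4^J\ell$, which is $\lesssim\mathbb E[T]$ by (7). ∎

## D Heterogeneous Sources

For random rates, call the instance *typical* if the rates are distinct, lie below $\bar\mu$, and have empirical distribution function within $n^{-1/3}$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality, this fails with probability at most $2e^{-2n^{1/3}}$. On a typical instance, $\sum_x\phi(\mu(x))$ differs from its expectation by at most $n^{2/3}$ times the total variation of $\phi$.

### D.1 Proof of Corollary 4

Suppose that $3\epsilon\le\mu^*$, and that at least $\sqrt n$ sites have rates in $[\mu^*-2\epsilon,\mu^*-\epsilon]$. These sites belong to every $D(u)$ and have $K(y)\le12\epsilon^2/\mu^*\le72\rho^2$. Thus $Z(u)\ge1$ once $u^2\ge144\rho^2\ell/\log n$. With Lemma 6, this gives
$$\eta\asymp\rho\sqrt{\ell/L}.\tag{10}$$

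In (a), at least $n/2$ sites have $g\lesssim\eta$. So $\mathcal C\ge H\ell\gtrsim nL/\rho^2\gtrsim\mathcal H_\epsilon L$.

In (b), take a typical instance with $n$ large. Then $\mu^*=\bar\mu-O(n^{-1/6})$ and (10) holds, so $\eta\gtrsim\rho/\sqrt{\log n}$. For $\eta\le v\le\theta^*$, the number of background sites with $\Delta\le v$ is therefore $\asymp n(v/\theta^*)^\beta$. Summing over levels gives
$$H\asymp\frac{n\,\eta^{\beta-2}}{(\theta^*)^\beta},\qquad\mathcal H_\epsilon\asymp\frac{n\,\rho^{\beta-2}}{(\theta^*)^\beta},\qquad\frac{H_r}H\lesssim2^{-(2-\beta)(J-r)}.$$
The last bound makes the entropy of $(H_r/H)$ bounded. Hence $\mathcal C\asymp H\ell\asymp\mathcal H_\epsilon\,\ell\,(L/\ell)^{1-\beta/2}$. Theorem 3 completes both parts. ∎

### D.2 Proof of Theorem 5

We work on typical instances. Constants may now depend on $k,\epsilon,\bar\mu$ and a small fixed $\kappa>0$. Put
$$t^*=\frac{\log n}{\mathrm{KL}(\bar\mu,\bar\mu-\epsilon)},\qquad v_n=\sqrt{2\bar\mu\ell/t^*}.$$
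Then $v_n\to0$ and $V=2nt^*v_n/\bar\mu$.

**Lower bound.** Fix a symmetric $\delta$-correct algorithm. Take a site $x$ with $v=\bar\mu-\mu(x)\in[\kappa v_n,v_n/\kappa]$, and set
$$t=(1-\kappa)\,t^*\min\{1,v_n^2/v^2\}.$$
We show that $\Pr[T_x\le t]=o(1)$, uniformly in $x$ and in the algorithm.

*The site is returned.* Choose a constant $\xi>0$ with $(1-\kappa)\mathrm{KL}(\bar\mu,\bar\mu-\epsilon-2\xi)<\mathrm{KL}(\bar\mu,\bar\mu-\epsilon)$. Let $Y$ consist of the sites with rates in $[\bar\mu-\epsilon-2\xi,\bar\mu-\epsilon-\xi]$. There are $\Omega(n)$ of them, and all are unacceptable for large $n$.

Let $G=\{N:|N-t\mu(x)|\le(t^*)^{2/3}\}$. Chebyshev's inequality gives $P_x(G)\to1$. On $G$,
$$\log\frac{P_x(N)}{P_y(N)}=t\,\mathrm{KL}(\mu(x),\mu(y))+O\big((t^*)^{2/3}\big)\le(1-c)\log n$$
for a constant $c>0$. Lemma 7 with $q_y=n^{c-1}$ gives $\Pr[x\in\widehat S,\,T_x\le t]\le\delta+o(1)$.

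*The site is discarded.* Raise $\mu(x)$ to $\bar\mu$, so that discarding $x$ is an error. Under $\mu$, the log-likelihood ratio of the first $t$ time units at $x$ has mean
$$t\,\mathrm{KL}(\mu(x),\bar\mu)=(1+o(1))\frac{tv^2}{2\bar\mu}\le(1-\kappa+o(1))\ell$$
and variance $O(\ell)$. Splitting on whether it exceeds $(1-\kappa/2)\ell$ gives
$$\Pr[x\notin\widehat S,\,T_x\le t]\le O(1/\ell)+\delta e^{(1-\kappa/2)\ell}=o(1).$$

Thus $\mathbb E[T_x]\ge(1-o(1))t$. Summing over $x$,
$$\mathbb E[T]\ge(1-\kappa-o(1))\frac{nt^*}{\bar\mu}\int_{\kappa v_n}^{v_n/\kappa}\min\{1,v_n^2/v^2\}\,dv-O(n^{2/3}t^*)=\big((1-\kappa)^2-o(1)\big)V.$$

**Upper bound.** Let $\kappa<\epsilon/2$ and $\zeta=n^{-1/10}$. First run two upward scans at error level $\delta/8$:

- one on all sites, with interval $[\sqrt{\bar\mu},\sqrt{\bar\mu+\kappa}]$;
- one on $\lceil\sqrt n\rceil$ random sites, with interval $[\sqrt{\bar\mu-\zeta},\sqrt{\bar\mu-\zeta/2}]$.

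They take time $O(n\ell)=o(V)$. Unless the first reports none and the second reports found, fall back on ScanSearch with confidence parameter $\delta/2$ and $B_0=V$.

On a typical instance, the random sample contains $k$ rates above $\bar\mu-\zeta/2$ with probability $1-o(1)$. The fallback is therefore used with probability $o(1)$. By Appendix D.1 and Theorem 3, it takes $O(V)$ time and $O(\log\log n)$ laps in expectation.

If the fallback is not used, make one more lap. Define
$$t_0=\frac{\log(8n/\delta)}{\mathrm{KL}(\bar\mu-\kappa,\bar\mu+\kappa-\epsilon)},\qquad t_i=(1+\kappa)^{-i}t_0,\qquad\ell_i=\log\frac{16k(i+1)^2}\delta,$$
for all $i\ge0$ with $t_i\ge1$. At each site, inspect the cumulative count $N$ at the times $t_i$, in increasing order of time. Discard the site and move on as soon as
$$N/t_i<h_i:=\bar\mu-\zeta-\sqrt{2\bar\mu\ell_i/t_i}.$$
Return the sites that are never discarded.

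*Correctness on every instance.* If $\mu^*\notin[\bar\mu-\zeta,\bar\mu+\kappa]$, Lemma 1 shows that this lap is run with probability at most $\delta/8$.

Otherwise, by (1), (2) and monotonicity in the rate, a top site is discarded with probability at most $k\sum_ie^{-\ell_i}\le\delta/8$. For large $n$ we have $h_0\ge\bar\mu-\kappa$. Each unacceptable site has rate below $\bar\mu+\kappa-\epsilon$, so by (1) it is returned with probability at most $\delta/(8n)$. Including the fallback, the error probability is at most $\delta$.

*Time on typical instances.* By Chebyshev's inequality, a site of rate $h_i-v$, with $v>0$, passes inspection $i$ with probability at most $\min\{1,\bar\mu/(t_iv^2)\}$. The expected number of sites passing is therefore at most
$$\frac n{\bar\mu}\Big(\zeta+\sqrt{2\bar\mu\ell_i/t_i}+2\sqrt{\bar\mu/t_i}\Big)+n^{2/3}.$$

The first inspections cost $O(n)$ in total. Passing inspection $i\ge1$ costs a further $\kappa t_i$. We have
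$$\sum_{i\ge1}\kappa t_i\le t_0,\qquad\sum_{i\ge1}\kappa\sqrt{t_i}\le(2+\kappa)\sqrt{t_0},\qquad\sqrt{\ell_i}\le\sqrt\ell+O\big(\sqrt{\log(i+2)}\big).$$
Since $\ell\to\infty$, the expected sensing time is at most
$$(2+\kappa+o(1))\,n\sqrt{2\ell t_0/\bar\mu}=(1+\kappa/2+o(1))\sqrt{t_0/t^*}\;V.$$

The limit of $t_0/t^*$ as $n\to\infty$ tends to $1$ as $\kappa\to0$. Letting $\kappa\to0$ sufficiently slowly in both bounds proves $T^*/V\to1$. The expected travel time is $O(n\tau_0\log\log n)=o(V)$. ∎
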